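# Minimax Delay of Collision-Free Dispatch for Route-Wise Anomaly Detection on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A fleet of $N$ unmanned aerial vehicles (UAVs) patrols $K$ locations and must detect a mean shift quickly, subject to local moves, collision avoidance, and an average run length of at least $\alpha$. Xia, Zhang and Liu bound the delay of a learned policy for this problem. Their bound contains an undetermined visitation frequency and a remainder whose dependence on the map and the fleet is unspecified. We determine the minimax delay on every connected graph and for every fleet size, with the exact leading term and with the remainder identified up to universal constants. The remainder is governed by a graph parameter, the *bottleneck time*, defined through the vertex cuts of the map. A policy computable in polynomial time attains the bound under arbitrary spatial correlation, and a matching lower bound holds for all policies. On grids with $N\ll K$ and information $I\le1$ per reading, the minimax delay is $[\log(\alpha KI)+\Theta(K/N)]/I$. On other graphs, collision avoidance can enlarge the search term by a factor of order $K$. A second policy adapts to the strongest affected location at the best possible first-order rate.

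## 1 Introduction

A mobile fleet spends its detection delay on two tasks: finding an affected location, and staying there until the evidence justifies an alarm. Collision avoidance makes these tasks interfere. A UAV that lingers at a junction obstructs the others, and a junction admits only one UAV per step however large the fleet is.

Xia, Zhang and Liu [1] formulate this problem and train a collision-free dispatch policy. Their main delay guarantee [1, Theorem 3] states that, as the alarm threshold $H$ grows,
$$\mathbb E[T-\tau]\le\min_k\frac{H}{Nq_kI_k}+O(1).\tag{1}$$
Here $k$ ranges over affected locations, $I_k$ is the Kullback–Leibler information at $k$, and $Nq_k\le1$ is the long-run fraction of time at which $k$ is observed. Their coverage proof bounds this fraction below only by a quantity exponentially small in $N$ times the graph diameter. The threshold is calibrated by simulation, the remainder is not quantified, and there is no lower bound.

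We show that the visitation factor can be removed, and we identify the remainder. The main step is an approximate duality: either a vertex cut certifies that every fleet searches slowly, or the map splits into random territories that can be searched quickly and without interference.

We make three contributions. (i) We define the bottleneck time $\beta$ and construct a collision-free patrol in which each location has expected lap time $O(\beta)$, and in which any UAV may linger without delaying the others (Proposition 1). (ii) We prove matching non-asymptotic bounds on the minimax delay, with constants independent of the graph, the fleet size, the shift size and the false-alarm level (Theorem 1). (iii) For shifts of unequal and unknown sizes, we attain the leading coefficient $1/\max_kI_k$ and show that it cannot be improved (Theorem 2).

## 2 Related Work

Table 1 compares the available guarantees.

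*Table 1: Delay guarantees under sampling constraints.*

| Literature track | Travel | Collision avoidance | Optimal leading term | Remainder tight in graph and fleet size |
|---|---|---|---|---|
| Sampling control [2–7] | × | × | ✓ (approximate in [6]) | × |
| Stochastic surveillance [8, 9] | ✓ | × | × | × |
| Learned dispatch [1] | ✓ | ✓ | × | × |
| This paper | ✓ | ✓ | ✓ | ✓ |

The closest statistical work is that of Xu, Mei and Moustakides [2]. They cycle one freely switching sensor through the streams, leave a stream when its CUSUM returns to zero, and establish second-order optimality for a fixed number of streams. Our local test is a batched version of their rule. Chaudhuri, Fellouris and Tajer [3] analyze round-robin sampling of several streams at a time. First-order guarantees for unknown or unequal changes appear in [4–6]. Doss and Zhu [7] obtain a remainder that depends on $K$, for one sensor and a change at time zero. Travel is modeled in [8–10]; in particular, [8] partitions the region among vehicles, and [10] runs repeated sequential tests on one UAV. To our knowledge, no earlier work determines the cost of collision avoidance in detection delay.

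Patrol scheduling [11, 12] minimizes the time between visits, without statistical tests. Our construction borrows several combinatorial ideas: the bounded-degree forest argument of Win [13] and Fürer and Raghavachari [14], tree splitting [15], load balancing by semi-matchings [16], power-of-two timetables [17], and the exchange of roles between identical robots [18]. The lower bound starts from the averaging over change times used for the Shiryaev–Roberts procedure [19]. The second policy uses non-anticipating estimates, as in [20]. The new elements are the bottleneck time and the two reductions showing that it governs the delay.

## 3 Problem Formulation

**Environment dynamics.** We use the model of [1]. Let $G$ be a connected graph on a set $V$ of $K\ge2$ locations, and let $1\le N\le K$. At time $t$ the UAVs occupy a set $V_t$ of $N$ distinct locations and read $x_t^k$ for $k\in V_t$. Each UAV then stays or moves to a neighbor. It may enter a location vacated in the same step.

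The vectors $x_t$ are independent, with law $\mathcal N(0,\Sigma)$ for $t<\tau$ and $\mathcal N(\mu,\Sigma)$ for $t\ge\tau$. The change time $\tau$, the correlation matrix $\Sigma$ and the shift $\mu\neq0$ are unknown. Every nonzero entry of $\mu$ satisfies $|\mu_k|\ge\theta$, where $\theta>0$ is known. Write
$$I=\theta^2/2,\qquad m=\lceil1/I\rceil,\qquad h=\log(\alpha K/m).$$
Thus $m$ readings of an affected location carry at least one unit of information.

**Objective.** A procedure consists of a dispatch policy and a stopping time $T\ge1$. Both may use past readings and a random seed. It is *admissible* if $\mathbb E_\infty T\ge\alpha$ for every $\Sigma$. Its delay, in the sense of Pollak [21], and the minimax delay are
$$D(\mu,\Sigma)=\sup_\tau\mathbb E_\tau[T-\tau+1\mid T\ge\tau],\qquad D^*=\inf_{\text{admissible}}\ \sup_{\mu,\Sigma}D(\mu,\Sigma).$$
The first supremum is over $\tau$ with $\mathbb P(T\ge\tau)>0$. The criterion in [1] is $\mathbb E_\tau[T-\tau\mid T>\tau]$. It is at least ours minus one, and its value for $T+1$ equals ours for $T$. The two minimax values therefore differ by at most one.

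**Assumptions.** **(A1)** The anomaly is independent of the seed. **(A2)** The dispatcher chooses $V_1$. **(A3)** $\alpha\ge mK^4$. Section 7 discusses (A2) and (A3). Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

## 4 The Bottleneck Time of a Fleet

For $S\subseteq V$, let $\mathcal J(S)$ be the set of components of $G-S$. Given *deadlines* $(d_v)_{v\in S}$, let $d_J$ be the least deadline of a vertex of $S$ adjacent to $J$. Put $d_J=\infty$ if $S=\emptyset$.

**Definition 1.** A positive multiple $b$ of $m$ is *feasible* if, for every $S\subseteq V$ and all integers $d_v\ge b$,
$$\sum_{J\in\mathcal J(S)}\left(\Big\lceil\frac{m|J|}{b}\Big\rceil-\frac b{d_J}\right)\le N+\sum_{v\in S}d_v.\tag{2}$$
The *bottleneck time* $\beta=\beta(G,N,m)$ is the least feasible $b$.

The terms have the following meaning. Searching $J$ in time $b$ takes about $\lceil m|J|/b\rceil$ UAVs. If the mean wait is $b$, then $J$ can go unvisited for $d_J$ steps with probability at most $b/d_J$. The remaining demand must be met by the $N$ UAVs where they stand, or by UAVs passing through $S$. At most $d_v$ of those pass through $v$ before its deadline.

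Taking $S=\emptyset$ gives $\beta\ge mK/N$. The left side of (2) is at most $K$, so $b=mK$ is feasible. Hence
$$m\le mK/N\le\beta\le mK.\tag{3}$$

## 5 Dispatch Policy

Stage I constructs territories offline. Stage II runs sequential tests inside them.

### 5.1 Stage I: Offline Construction of Territories

A *patrol plan* partitions $V$ into $N$ territories. Each territory $Q$ has a closed tour through its locations and one virtual *sensor*. The sensor may stay and read for as long as it likes, or ask to advance along the tour. The plan must satisfy three requirements.

* A sensor's motion depends only on its own requests.
* In any lap, the sensor of $Q$ spends at most $P(Q)$ steps advancing, including waiting. We normalize this bound so that $P(Q)\ge m|Q|$.
* For all requests, the UAVs can move, online and without collisions, so that every sensor that is not advancing has a UAV at its location.

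Let $Q_k$ denote the territory containing $k$.

**Proposition 1.** *In time polynomial in $K$, one can sample a random patrol plan such that $\mathbb E\,P(Q_k)\le C\beta$ for every $k\in V$.*

The proof is in Appendix A. Territories need not be connected. Randomization spreads the burden of crossing congested junctions evenly over the locations behind them.

### 5.2 Stage II: Online Execution

For a large universal constant $C_0$, set
$$M=m\lceil C_0\alpha/m\rceil,\qquad H=\log(2NM/m).$$
Time is divided into *epochs*. Each consists of a monitoring phase of $M$ steps, run on a fresh patrol plan with fresh statistics, followed by $K^2$ steps of transit to the next plan. The first monitoring phase is shortened to a length $\varphi$ drawn uniformly from $\{1,\dots,M\}$. The procedure stops at the first alarm of any sensor. We consider two routines for the sensors.

**Test routine.** Once per lap at each location, run two tests, one for each sign. A test accumulates $X=\sum(\pm\theta x-I)$ from zero and inspects it after every $m$ readings. It raises an alarm if $X\ge H$ and ends if $X\le0$.

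**Survey routine.** For a large universal constant $C_1$, put
$$\varepsilon=h^{-1/4},\qquad n=\lceil C_1m\varepsilon^{-2}\log K\rceil,\qquad w=\lceil(n|Q|+2P(Q))/\varepsilon\rceil.$$
Repeat the following cycle. Make one lap, taking $n$ readings at each location. Advance to the location $\hat k$ whose sample mean $\hat\mu$ is largest in absolute value. Take $w$ new readings there and record the score $\xi=\sum(\hat\mu x-\hat\mu^2/2)$. Raise an alarm if the scores from some cycle up to the present one sum to at least $H$.

### 5.3 Theoretical Properties

**Theorem 1 (Minimax Delay).** *For every connected $G$, every $1\le N\le K$, every $\theta>0$ and every $\alpha\ge mK^4$, the procedure with the test routine is admissible and satisfies*
$$D(\mu,\Sigma)\le\frac{\log(\alpha K/m)}I+C\beta\qquad\text{for all }\mu,\Sigma.\tag{4}$$
*Conversely,*
$$D^*\ge\frac{\log(\alpha/m)}I+\max\Big\{\frac{\log K}I+\frac{c\,mK}N,\ c\beta\Big\}-Cm.\tag{5}$$

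The proofs are in Appendices B and C. Up to an additive $O(m)$, the two bounds give
$$D^*=\frac{\log(\alpha/m)}I+\Theta\Big(\beta+\frac{\log K}I\Big).$$
Compared with (1), the visitation factor is gone, the threshold is explicit, and the remainder has the optimal order. The lower bound already holds for independent locations and a single shift of known size $\theta$.

When some shifts exceed $\theta$, the survey routine finds the strongest one. Let $I_*=\max_k\mu_k^2/2$.

**Theorem 2 (Strongest Location).** *Under the same conditions, the procedure with the survey routine is admissible and satisfies*
$$D(\mu,\Sigma)\le h/I_*+C\beta h^{3/4}\log K\qquad\text{for all }\mu,\Sigma.$$
*Conversely, every admissible procedure satisfies $\sup_\Sigma D(\mu,\Sigma)\ge(\log(\alpha/m)-5)/I_*$ for every $\mu$.*

The proofs are again in Appendices B and C. For every anomaly, the coefficient $1/I_*$ is at most the coefficient in (1). It is strictly smaller unless a strongest location has $Nq_k=1$.

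## 6 Case Studies

**Grids and bounded-degree maps.** Suppose $G$ has a spanning tree of maximum degree $\Delta$. For $S\ne\emptyset$ there are at most $\Delta|S|$ components, so the left side of (2) is at most $mK/b+\Delta|S|$. Hence $\beta\le\max\{mK/N,\Delta\}+m$. This covers the eight-neighbor grids of [1], with any obstacles that leave the map connected. Once $K/N$ exceeds a universal constant,
$$D^*=\frac{\log(\alpha K/m)}I+\Theta\Big(\frac{mK}N\Big).$$
The same formula holds on the complete graph, which models unrestricted sampling. On grids, travel and collision avoidance thus cost only a constant factor in the remainder.

**A single junction.** Let $G$ be a star with $\ell=K-1$ leaves. Only $S=\emptyset$ and $S=\{\text{center}\}$ matter in (2). The second requires $\ell-N\le d+\ell b/d$ for all integers $d\ge b$. This holds if $\ell-N\le2\sqrt{\ell b}$. Conversely, it implies $\ell-N\le3\sqrt{\ell b}$: take $d=\lceil\sqrt{\ell b}\rceil$ if $b\le\ell$, the case $b>\ell$ being trivial. Therefore
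$$\beta=\Theta\Big(\frac{mK}N+\frac{(K-N)^2}K\Big).$$
For $m=1$, a fleet of $K/2$ UAVs has a search term of order $K$, the same order as a single UAV. With unrestricted sampling that term would be bounded. On the star it becomes bounded exactly when $K-N=O(\sqrt K)$.

## 7 Conclusion

Beyond the cost of confirming a change at an unknown location, the delay of a collision-free fleet is determined up to constants by the cuts in (2). A polynomial-time policy attains this delay on every connected map.

**Limitations and future work.** The constants are not optimized, and we report no experiments. If (A3) fails, the procedure designed for $\alpha=mK^4$ is still admissible and has delay at most $5(\log K)/I+C\beta$. If the starting positions are prescribed, one initial transit preserves the upper bounds for $\tau>K^2$ and adds at most $K^2$ for earlier changes. Our delay averages over the seed and the pre-change data, and we make no claim about Lorden's worst-history criterion. We also do not claim that the remainder in Theorem 2 is optimal. If the locations are known to be independent, pooling several affected locations can improve its leading term.

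## A Construction of the Patrol Plan

### A.1 Forests, Bundles and Timetables

The first lemma is the argument of [13, 14], in the form we need.

**Lemma 1 (Forest and Cut).** *For every integer $\Delta\ge1$, one can find in polynomial time a spanning forest $F$ of maximum degree at most $\Delta$ and a set $S$ of vertices of $F$-degree $\Delta$, such that the components of $F-S$ and $G-S$ have the same vertex sets.*

*Proof.* Start from the edgeless forest. Given $F$, let $S$ initially contain all its vertices of degree $\Delta$. For each component $X$ of $F-S$ and each $x\in X$, we maintain a *relief tree*: a spanning tree of $G[X]$ whose substitution for $F[X]$ keeps all degrees at most $\Delta$ and leaves $x$ with degree below $\Delta$. Initially $F[X]$ serves.

If no edge of $G$ joins two components of $F-S$, stop. Otherwise let $xy$ be such an edge.

If $x$ and $y$ lie in different trees of $F$, substitute their relief trees and add $xy$. Restart with this larger forest.

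If they lie in the same tree, the $F$-path between them meets $S$ in a nonempty set $Z$. Remove $Z$ from $S$. This merges $Z$ and some old components into one component, which contains the path. Old relief trees extend to it by edges of $F$. For $z\in Z$, substitute the relief trees of $x$ and $y$ and add $xy$. The resulting cycle lies in the new component and passes through $z$. Deleting a cycle edge at $z$ gives a relief tree for $z$.

There are fewer than $K$ restarts, and $S$ shrinks at most $K$ times between restarts. ∎

In a rooted forest $F$, call a nonempty set $Q$ a *bundle* if $F[Q]$ is connected or the top vertices of its components have a common parent.

**Lemma 2 (Splitting).** *For an integer $L\ge1$, a rooted tree on $p$ vertices can be partitioned into at most $\lceil p/L\rceil$ bundles, each of size less than $2L$. A bundle with at least two vertices can be split into two bundles.*

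*Proof.* While more than $L$ vertices remain, take a deepest vertex with at least $L$ proper descendants. Each of its child subtrees has at most $L$ vertices. Remove child subtrees until at least $L$ vertices have been removed. These form a bundle of size less than $2L$. The final remainder is a nonempty tree, so there are at most $\lfloor(p-1)/L\rfloor+1=\lceil p/L\rceil$ bundles. To split a bundle, detach a vertex that has no child in it. ∎

A *hop* in a territory $Q$ is a move between distinct $x,y\in Q$ through a common neighbor $v\notin Q$, called its *pivot*. We tour a bundle by traversing each component depth-first and hopping between consecutive top vertices through their parent.

**Lemma 3 (Timetable).** *Suppose $V$ is partitioned into $N$ territories. Suppose each territory $Q$ has a closed tour with at most $2|Q|$ edge moves inside $Q$ and $g_{Q,v}$ hops through each $v$. Suppose also that $V$ is colored with three colors so that every pivot differs in color from the ends of its hops. Put $g_v=\sum_Qg_{Q,v}$. Then there is a patrol plan with*
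$$P(Q)=32m|Q|+24\sum_{v:\,g_{Q,v}>0}g_v.$$

*Proof.* Divide time into frames of four slots, each slot lasting two steps. One slot is for edge moves, and the others are for hops with pivots of each color.

For each $v$, give every territory with $g_{Q,v}>0$ the modulus $2^{\lceil\log_2(g_v/g_{Q,v})\rceil}$. The reciprocals of these moduli sum to at most one. By Kraft's inequality, there are pairwise disjoint residue classes with these moduli. A territory may hop through $v$ only in frames of its class. Such a hop is completed within $3g_v/g_{Q,v}$ frames of the request, and an edge move within two frames. Summing over a lap gives the bound.

At slot boundaries, each UAV stands at the location of its sensor. Edge moves take place in disjoint territories. Hops in the same slot have distinct pivots of one color, and their ends have other colors and lie in distinct territories. These hops are therefore vertex-disjoint, and a sensor standing on one of their pivots does not move in that slot.

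Consider a hop $x\to v\to y$. If $v$ is empty, the UAV passes through it in two steps. If $v$ is occupied, its UAV moves to $y$ while the UAV at $x$ moves to $v$, and the two exchange sensors. No collision occurs, and the sensor at $v$ loses no reading. ∎

### A.2 Proof of Proposition 1

Let $b=mL$ be feasible. Apply Lemma 1 with $\Delta=20b+10$, and put
$$W=\sum_{J\in\mathcal J(S)}\lceil|J|/L\rceil.$$

**Step 1: Try the forest.** Root each tree of $F$ and apply Lemma 2 with $2L$ in place of $L$. Suppose this gives at most $N$ bundles. Split them until there are exactly $N$, and color the vertices by depth parity. Each territory has size less than $4L$ and uses at most one pivot. Also $g_v\le\Delta$, because each hop through $v$ leaves a different child of $v$. Lemma 3 gives $P(Q)\le Cb$, as required.

**Step 2: If this fails, the cut has a large deficit.** Suppose a tree $F'$ of $F$ contains $s\ge1$ vertices of $S$. At least $\Delta s-(s-1)$ of its edges meet $S$, so $F'-S$ has at least $(\Delta-2)s+2$ components. Their contribution to $W$ is at least their number, and also at least $(|F'|-s)/L$. Averaging these bounds, it is at least
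$$\frac{(\Delta-2)s+2}2+\frac{|F'|-s}{2L}\ge\frac{(\Delta-3)s}2+\Big\lceil\frac{|F'|}{2L}\Big\rceil.$$
The last expression is also a lower bound on the contribution when $s=0$. If Step 1 produced more than $N$ bundles, summing over trees gives
$$W-N>(10b+\tfrac72)|S|.\tag{6}$$
In particular $S\ne\emptyset$, since otherwise (2) would give $W\le N$.

**Step 3: Balance the components over the cut.** Assign each $J\in\mathcal J(S)$ to an adjacent vertex $v(J)\in S$. Let $\ell_v$ count the components assigned to $v$. While some $J$ is adjacent to a vertex $v\in S$ with $\ell_{v(J)}\ge\ell_v+2$, reassign it to $v$. Each reassignment decreases $\sum_v\ell_v^2\le K^2$. At termination, $\ell_{v(J)}\le\ell_v+1$ for all $v\in S$ adjacent to $J$.

Put $d_v=b+\lceil\sqrt{b\ell_v}\rceil$ and $\Psi=\sum_v\sqrt{b\ell_v}$. Since $d_v^2\ge b(\ell_v+1)$, we have $d_J\ge\sqrt{b\ell_{v(J)}}$. Thus $\sum_Jb/d_J\le\Psi$, and (2) gives
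$$W-N\le(b+1)|S|+2\Psi.\tag{7}$$
Let $u_v=\min\{\lfloor\ell_v/2\rfloor,\lceil4\sqrt{b\ell_v}\rceil\}$. The inequality $\ell_v/2+8b\ge4\sqrt{b\ell_v}$ shows that $u_v\ge4\sqrt{b\ell_v}-8b-\frac12$. By (7) and then (6),
$$\sum_vu_v\ge2(W-N)-(10b+\tfrac52)|S|\ge W+|S|-N.\tag{8}$$

**Step 4: Merge random pairs.** Root each tree $F[J]$ and split it by Lemma 2 with parameter $L$. Make each vertex of $S$ a singleton territory. This gives $N_0\le W+|S|$ territories. If $N_0\le N$, split further to reach $N$.

Otherwise, use (8) to choose integers $0\le u'_v\le u_v$ with sum $N_0-N$. In each $J$, fix a *port*, meaning a vertex adjacent to $v(J)$. For each $v$, choose $2u'_v$ of its $\ell_v$ components uniformly at random and pair them. In each pair, merge the two bundles containing the ports, and join their tours by two hops through $v$. Exactly $N$ territories remain.

Color each $F[J]$ by depth parity, and give $S$ the third color. Every territory has size less than $4L$. It uses at most two pivots outside $S$, each with $g_v\le\Delta$. A merged territory also uses one pivot $v\in S$, with $g_v=2u'_v$. A location in $J$ lies in a merged territory with probability at most $2u'_v/\ell_v$, where $v=v(J)$. Since $u'_v\le5\sqrt{b\ell_v}$, the expected contribution of this pivot to the sum in Lemma 3 is at most $4(u'_v)^2/\ell_v\le100b$. Hence $\mathbb E\,P(Q_k)\le Cb$.

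Finally, $\beta$ need not be known. Try $L=1,\dots,K$, and stop when Step 1 or Step 4 yields $N$ territories. This happens for some $b\le\beta$, and the bound $Cb$ holds whenever it happens. ∎

### A.3 Transit Between Plans

Any occupied set can be turned into any other of the same size within $K^2$ steps. Take a leaf $v$ of a spanning tree. If $v$ is empty and must be filled, walk the nearest UAV in the tree to it. If $v$ is occupied and must be emptied, shift by one step all UAVs on the path from $v$ to the nearest empty vertex. Delete $v$ and repeat. Each of the $K$ rounds is collision-free and takes fewer than $K$ steps.

## B Proofs of the Upper Bounds

We use Wald's identity and two standard inequalities.

**Ville's inequality.** A nonnegative supermartingale started at $1$ ever reaches $u$ with probability at most $1/u$.

**Lorden's inequality [22].** For a random walk with i.i.d. steps $\xi$ of positive mean, the expected overshoot at first passage above any nonnegative level is at most $\mathbb E\xi^2/\mathbb E\xi$.

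A sensor uses at most one reading per step, at a location determined by the past. Its noise terms are therefore i.i.d. standard normal for every $\Sigma$. We never use independence between sensors.

### B.1 Reduction to One Epoch

An *endless run* draws one patrol plan and runs a routine forever. Alarms are recorded but do not stop the run; in the test routine, an alarm ends the current test. For a change at step $s$, let $\Theta_s$ count the steps from $s$ to the next alarm, inclusive.

Without a change, each test raises an alarm with probability at most $e^{-H}$, by Ville's inequality. The same holds for the sum of survey scores started from any given cycle. A sensor starts at most $M/m$ tests or cycles in $M$ steps. Thus, for both routines,
$$\mathbb P_\infty(\text{alarm in the first }M\text{ steps})\le N(M/m)e^{-H}=\tfrac12.\tag{9}$$
Epochs are independent, so $\mathbb E_\infty T\ge M\sum_{j\ge1}2^{-j-1}=M/2$. Both procedures are therefore admissible when $C_0\ge2$.

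**Lemma 4 (Epochs).** *Fix $\mu$ and $\Sigma$. Suppose that, for every $s$, the conditional mean of $\Theta_s$ given the plan and the first $s-1$ steps is at most $\lambda+Z_s$. Here $\lambda\ge0$ is constant, $Z_s\ge0$ and $\mathbb EZ_s\le z$. If $y:=\lambda+z\le M/2$, then*
$$D(\mu,\Sigma)\le\lambda+8z+\frac{16(K^2+y)\big(K^2+y\log(eM/y)\big)}M.$$

*Proof.* A full post-change epoch raises an alarm with probability at least $1/2$, by Markov's inequality. Its expected duration, stopped at an alarm, is at most $y+K^2/2$. So from any point of a transit, the expected time to an alarm is at most $2(y+K^2)$.

Fix $\tau$. Given $\varphi$, let $q_\varphi$ be the probability of no alarm in the epochs preceding the one that contains $\tau$. The number of these epochs varies by at most one with $\varphi$. By (9), each has survival probability in $[1/2,1]$, and all full epochs have the same one. Hence $\max q_\varphi\le4\min q_\varphi$. Also $\mathbb P(T\ge\tau\mid\varphi)\ge q_\varphi/2$.

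Regard the current monitoring phase as the start of an endless run, independent of earlier epochs. The preceding bounds show that every nonnegative function $Y$ of $\varphi$ and this run satisfies
$$\mathbb E[Y\mid T\ge\tau]\le8\,\mathbb EY.\tag{10}$$
Applying (10) to $Z_s$ shows that the time spent in the current monitoring phase contributes at most $\lambda+8z$ to the delay.

Let $r$ be the last time of that phase minus $\tau-1$. Then $-K^2<r\le M$, and distinct values of $\varphi$ give distinct values of $r$. Further delay arises only if $r\le0$, or if $\tau$ is step $s$ of the phase and $\Theta_s>r$. Before conditioning on $T\ge\tau$, this has probability at most
$$\frac1M\Big(K^2+\sum_{r=1}^M\min\{1,y/r\}\Big)\le\frac{K^2+y\log(eM/y)}M.$$
Apply (10) to this event and multiply by $2(y+K^2)$. ∎

Put $a=\alpha/m$. By (A3), $K\le a^{1/4}$ and $h\le\frac54\log a$. Also $H\le h+\log(4C_0)$. In both applications below, these facts and (3) give
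$$m\le y\le Cm(a^{1/3}+\log C_0),$$
with $C$ independent of $C_0$. Fix $C_0$ so large that $y\le M/2$. Both factors in the numerator of Lemma 4 are then $O(m\sqrt a)$, while $M\ge ma$. Thus
$$D(\mu,\Sigma)\le\lambda+8z+Cm.\tag{11}$$

### B.2 Proof of the Upper Bound in Theorem 1

After the change, a test at location $k$ has drift $\kappa=\pm\theta\mu_k-I$ per reading. We have $\kappa\ge I$ if $k$ is affected and the sign is correct, and $\kappa\le-I$ otherwise.

**Lemma 5 (One Test).** *Suppose a test has value $x\in[0,H)$ at its start or at an inspection, and all its remaining readings are post-change. Let $p$ be its alarm probability. The expected number of remaining readings is at most $x/I+3m$ if $\kappa<0$, and at most $pH/I+3m$ if $\kappa>0$. A new test with $\kappa>0$ has $p\ge1/4$.*

*Proof.* The batch increments are $\mathcal N(m\kappa,2mI)$. By Lorden's inequality, the mean overshoot in the direction of the drift is at most $m|\kappa|+2\le3m|\kappa|$. If $\kappa<0$, apply Wald's identity to the first passage below zero. If $\kappa>0$, the final value is nonpositive unless an alarm occurs. Its mean is therefore at most $pH+3m\kappa$, and Wald's identity applies again.

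For the last claim, the first batch exceeds $m\kappa\ge1$ with probability $1/2$. Since $e^{-X}$ is a supermartingale, the statistic then returns to zero with probability at most $1/e$. So $p\ge(1-1/e)/2>1/4$. ∎

Fix an affected location $k$, and follow the sensor of $Q=Q_k$ from step $s$ until its own next alarm. Let $X_s$ be the value of its current test after step $s-1$, or zero if no test is in progress.

Finishing the current batch takes at most $m$ steps. If the drift is negative, the positive part of the statistic then has conditional mean at most $X_s^++\theta\sqrt m$, and $\theta\sqrt m/I\le2m$.

Now sum the bounds of Lemma 5 over the tests that are run. The terms $pH/I$ contribute at most $H/I$ in expectation, because only one of these tests ends in an alarm. Each lap contains $2|Q|$ tests, including the correctly signed test at $k$. The expected number of full or partial laps is thus at most five. The conditional mean of $\Theta_s$ is consequently at most
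$$H/I+X_s^+/I+6m+5\big(6m|Q|+P(Q)\big).$$

It remains to bound $\mathbb EX_s^+$. Use $x^+\le e^{x/2}$. Conditionally on the past at a test's start, its unstopped statistic after $j$ pre-change readings satisfies $\mathbb Ee^{X/2}=e^{-jI/4}$. The start times $r$ of the sensor's tests are at least $m$ apart, so
$$\mathbb EX_s^+\le\mathbb E\sum_{\text{starts }r<s}e^{-(s-r)I/4}\le\sum_{j\ge0}e^{-j/4}<5.$$
By Proposition 1, Lemma 4 applies with $\lambda=H/I$ and $z=C\beta$. Since $H/I\le h/I+Cm$, (11) gives (4). ∎

### B.3 Proof of the Upper Bound in Theorem 2

Let $\mu_*=\max_k|\mu_k|$. Fix a location attaining it, and follow the sensor of its territory $Q$. Given the plan, the scores of cycles begun after the change are i.i.d.

Let $\eta$ be the largest absolute error among the sample means in one such cycle. The Gaussian tail bound gives $(\mathbb E\eta^4)^{1/4}\le C\sqrt{(\log K)/n}$. This is at most $\varepsilon\theta/10$ when $C_1$ is large. Since $|\mu_{\hat k}|\ge\mu_*-2\eta$, we have $\mu_{\hat k}^2\ge\mu_*^2-4\mu_*\eta$. Therefore
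$$\frac{\mathbb E\xi}w=\tfrac12\mathbb E\big[\mu_{\hat k}^2-(\hat\mu-\mu_{\hat k})^2\big]\ge I_*-2\mu_*\mathbb E\eta-\tfrac12\mathbb E\eta^2\ge(1-\varepsilon/2)I_*.$$
Moreover, $|\hat\mu|\le\mu_*+\eta$ and $wI_*\ge1$, so $\mathbb E\xi^2\le C(wI_*)^2$.

By Wald's identity and Lorden's inequality, these scores sum to at least $H$ after at most $H/\mathbb E\xi+C$ cycles on average. Every cycle, including the one in progress at the change, lasts at most $(1+\varepsilon)w$ steps. The conditional mean of $\Theta_s$ is thus at most $(1+3\varepsilon)H/I_*+Cw$.

Since $w\le C\varepsilon^{-3}P(Q)\log K$, Lemma 4 applies with $\lambda=(1+3\varepsilon)H/I_*$ and $z=C\beta h^{3/4}\log K$. Finally, $\lambda\le h/I_*+Cmh^{3/4}$, and (11) gives the claim. ∎

## C Proofs of the Lower Bounds

Fix an admissible procedure with finite worst-case delay $D$, and take $\Sigma$ to be the identity. Truncating $T$ at a large constant does not increase the delay. We may thus assume that $T$ is bounded and $A:=\mathbb E_\infty T\ge\alpha/2$.

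Let $\mathbb P_{s,k}$ be the law under a shift $+\theta$ at location $k$ alone, starting at time $s$. Let $\Lambda^k_{s,t}$ be its likelihood ratio against $\mathbb P_\infty$ through time $t$, with $\Lambda^k_{s,s-1}=1$. Put $R_t^k=\sum_{s=1}^t\Lambda^k_{s,t}$.

Define probability measures on a random change time $\tau$ and the history up to $T$ by
$$\bar{\mathbb P}(\tau=s,\,\cdot)=\frac{\mathbb P_\infty(T\ge s,\,\cdot)}A,\qquad\bar{\mathbb P}_k(\tau=s,\,\cdot)=\frac{\mathbb P_{s,k}(T\ge s,\,\cdot)}A.$$
Then $d\bar{\mathbb P}_k/d\bar{\mathbb P}=\Lambda^k_{\tau,T}$. Under $\bar{\mathbb P}_k$, the history has density $R_T^k/A$ with respect to $\mathbb P_\infty$. Given the history, $\tau=s$ has probability $\Lambda^k_{s,T}/R_T^k$.

Let $D_k=\bar{\mathbb E}_k(T-\tau+1)$, so that $D_k\le D$. Let $\nu_k$ count the times in $[\tau,T]$ at which $k$ is unoccupied, and put $U_k=\bar{\mathbb E}_k\nu_k$. We first show that a fixed fraction of $U_k$ adds to the cost of confirmation. We then bound $U_k$ through the graph.

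### C.1 The Cost of Confirmation

**Lemma 6.** *For every $k$, we have $\bar{\mathbb E}_k\log R_T^k\ge\log A$ and*
$$D_k\ge\frac{\bar{\mathbb E}_k\log R_T^k-3-\log(3m)}I+\frac23U_k.$$

*Proof.* The first claim is the nonnegativity of relative entropy. For the second, drop the superscript $k$. Given the history, the tail probability $\sum_{s=\tau}^T\Lambda_{s,T}/R_T$ is at most $u$ with probability at most $u$. Its negative logarithm therefore has mean at most one. Hence
$$\bar{\mathbb E}_k\log R_T\le1+\bar{\mathbb E}_k\log\Lambda_{\tau,T}+\bar{\mathbb E}_k\log\sum_{s=\tau}^T\Lambda_{\tau,s-1}^{-1}.\tag{12}$$
By Wald's identity, the middle term equals $I(D_k-U_k)$.

Draw the readings of $k$ from time $\tau$ onward from an infinite i.i.d. list. Let $X_j$ be the log-likelihood ratio of its first $j$ entries, and let $\Gamma=\sup_{j\ge0}(jI/2-X_j)$. Under $\bar{\mathbb P}_k$, the process $\exp\{(jI/2-X_j)/2\}$ is a martingale. Ville's inequality gives $\bar{\mathbb E}_k\Gamma\le2$. Separating occupied from unoccupied times,
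$$\sum_{s=\tau}^T\Lambda_{\tau,s-1}^{-1}\le e^\Gamma\Big(\sum_{j\ge0}e^{-jI/2}+\nu_k\Big)\le e^\Gamma(3m+\nu_k).$$
By Jensen's inequality, the last term of (12) is at most $2+\log(3m+U_k)$. This is at most $2+\log(3m)+IU_k/3$, because $mI\ge1$. Rearranging proves the lemma. ∎

**Lemma 7.** *If $KD\le A$, then $K^{-1}\sum_k\bar{\mathbb E}_k\log R_T^k\ge\log(KA/6)$.*

*Proof.* For $j\ne k$, the process $R_t^j-t$ is a martingale under $\mathbb P_{s,k}$. Hence $\bar{\mathbb E}_kR_T^j=\bar{\mathbb E}R_{\tau-1}^j+D_k$. A change of measure gives
$$A\,\bar{\mathbb E}R_{\tau-1}^j=\sum_{s<t}\mathbb E_\infty\big[\Lambda^j_{s,t-1};\,T\ge t\big]=\sum_{s<t}\mathbb P_{s,j}(T\ge t)=A(D_j-1).$$
Thus $Y_k=\sum_{j\ne k}R_T^j$ satisfies $\bar{\mathbb E}_kY_k\le2KD\le2A$. Also $\bar{\mathbb E}_k[A/R_T^k]=1$. With $R=\sum_jR_T^j$, Jensen's inequality yields
$$\bar{\mathbb E}_k\log\frac R{R_T^k}\le\bar{\mathbb E}_k\log\Big(1+\frac{Y_k}A\Big)+\bar{\mathbb E}_k\log\Big(1+\frac A{R_T^k}\Big)\le\log6.$$
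Under $K^{-1}\sum_k\bar{\mathbb P}_k$, the history has density $R/(KA)$. Nonnegativity of relative entropy gives $K^{-1}\sum_k\bar{\mathbb E}_k\log R\ge\log(KA)$, and the claim follows. ∎

### C.2 The Cost of Search

**Lemma 8.** *If $D\le A/(1000K)$, then*
$$\frac1K\sum_kU_k\ge\frac{mK}{240N}-m,\qquad\max_kU_k\ge\frac\beta{480}-2m.$$

*Proof.* The *window* of length $d$ is $\{\tau,\dots,\tau+d-1\}$. Call it *complete* if $T\ge\tau+d-1$. For each history, fewer than $d$ values of $\tau\le T$ give an incomplete window. So the window is incomplete with $\bar{\mathbb P}$-probability at most $d/A$. By (A3), $A\ge8m$ and $A\ge2K^2$.

**Step 1: A short search requires frequent visits before the change.** Let $\rho_k=\bar{\mathbb P}(k\in V_\tau)$, so that $\sum_k\rho_k=N$. Take $d=m+\lfloor120U_k\rfloor$. Since $U_k\le D$, we have $d/A\le1/4$.

Let $\mathcal E$ be the event that the window is complete and contains fewer than $m$ readings of $k$. On $\mathcal E$ we have $\nu_k\ge d-m+1>120U_k$. Hence $\bar{\mathbb P}_k(\mathcal E)\le1/120$.

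The event $\mathcal E$ depends on the list of readings of $k$ only through its first $m-1$ entries. Their likelihood ratio $\Lambda$ satisfies $\bar{\mathbb E}_k\Lambda^{-2}=e^{(m-1)\theta^2}\le e^2$. By the Cauchy–Schwarz inequality,
$$\bar{\mathbb P}(\mathcal E)=\bar{\mathbb E}_k[\Lambda^{-1};\mathcal E]\le e/\sqrt{120}<1/4.$$
So with $\bar{\mathbb P}$-probability at least $1/2$, the window is complete and contains at least $m$ readings of $k$. On the other hand, the expected number of such readings up to $T$ is
$$\frac1A\sum_s\sum_{t=s}^{s+d-1}\mathbb P_\infty(k\in V_t,\,T\ge t)\le d\rho_k.$$
It follows that
$$\rho_k\ge\frac m{2d}\ge\frac m{240(m+U_k)}.\tag{13}$$
Summing over $k$ and applying Jensen's inequality gives the first claim.

**Step 2: Count the UAVs behind a cut.** Put $U=\max_kU_k$, $L=\lceil480(m+U)/m\rceil$ and $b=mL$. We show that $b$ is feasible. This gives $\beta\le481m+480U$ and hence the second claim.

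By (13), $\rho_k\ge2/L$ for all $k$. Thus $N\ge2K/L$, which proves (2) for $S=\emptyset$. Inequality (2) is also immediate if some $d_v\ge K$. So assume that $S\ne\emptyset$ and all $d_v<K$.

Let $n_J$ count the UAVs in $J$ at time $\tau$. If $|J|>L$, then $\bar{\mathbb E}n_J\ge2|J|/L\ge\lceil|J|/L\rceil$. If $|J|\le L$, then $\bar{\mathbb E}n_J\ge1-\bar{\mathbb P}(n_J=0)$. Therefore
$$N\ge\sum_J\lceil|J|/L\rceil-\bar{\mathbb E}\,\#\{J:n_J=0\}.\tag{14}$$

**Step 3: Count the empty components.** Call $J$ *late* if the window of length $d_J$ is incomplete, or is complete and contains no visit to $J$. Fix $k\in J$. The second alternative has the same probability under $\bar{\mathbb P}$ and $\bar{\mathbb P}_k$, because it is decided before any post-change reading of $k$. It also forces $\nu_k\ge d_J$. Hence
$$\bar{\mathbb P}(J\text{ is late})\le\frac{d_J}A+\frac U{d_J}\le\frac{1/2+U}{d_J}\le\frac b{d_J}.$$

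If $J$ is empty at time $\tau$ and is not late, some UAV enters it from an adjacent $v\in S$. That UAV stands at $v$ at a time $t$ with $\tau\le t<\tau+d_v$, and is in $J$ at time $t+1$. By collision avoidance, the pair $(v,t)$ determines the UAV, and hence determines $J$. There are at most $\sum_vd_v$ such pairs. Thus
$$\bar{\mathbb E}\,\#\{J:n_J=0\}\le\sum_vd_v+\sum_J\frac b{d_J}.$$
Together with (14), this is (2). ∎

### C.3 Proof of the Lower Bound in Theorem 1

Suppose first that $D\le A/(1000K)$. Average Lemma 6 over $k$, and apply Lemma 7 and the first part of Lemma 8. Since $A\ge\alpha/2$ and $1/I\le m$, this gives
$$D\ge\frac{\log(\alpha K/m)}I+\frac{mK}{360N}-9m.$$
Next apply Lemma 6 at a location maximizing $U_k$, together with the second part of Lemma 8. This gives
$$D\ge\frac{\log(\alpha/m)}I+\frac\beta{720}-9m.$$

Suppose instead that $D>A/(1000K)$. With $a=\alpha/m$, assumption (A3) gives $D\ge ma^{3/4}/2000$. By (3), the right side of (5) with $c=1/720$ is at most $m(\frac54\log a+a^{1/4}-C)$. For a large universal $C$, this is below $ma^{3/4}/2000$ for all $a\ge1$. So (5) holds in both cases. ∎

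### C.4 Proof of the Lower Bound in Theorem 2

Fix $\mu$, and generate the measurements as
$$x_t^k=\frac{\mu_k}{\mu_*}\,y_t+\sqrt{1-\mu_k^2/\mu_*^2}\;\zeta_t^k.$$
Here all variables on the right are independent, the $\zeta_t^k$ are standard normal, and $y_t$ changes from $\mathcal N(0,1)$ to $\mathcal N(\mu_*,1)$ at time $\tau$. This is an instance of the model with shift $\mu$ and a fixed correlation matrix $\Sigma$.

Treat the $\zeta_t^k$ as part of the seed. The procedure is then a randomized stopping rule for the single stream $y_t$, observed at every step. The proof of Lemma 6 uses neither the graph nor (A3). It applies to this stream with $U_k=0$, information $I_*$, and $\lceil1/I_*\rceil\le m$ in place of $m$. Hence
$$D(\mu,\Sigma)\ge\frac{\log(\alpha/2)-3-\log(3m)}{I_*}\ge\frac{\log(\alpha/m)-5}{I_*}.\qquad∎$$
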